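# The Optimal Eradication Time of SIR Epidemics on Slowly Varying Networks under Delayed Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a stochastic SIR epidemic on a fixed, strongly connected network can be eradicated using randomly delayed test reports. The infection rates are unknown, lie in a known compact set, and vary slowly. The healing efforts obey a convex budget, and the outbreak, of initial size $m\to\infty$, must remain a vanishing fraction of every subpopulation. In the limit of slow variation, the minimax eradication time is $(\tau+o(1))\log m$. We compute $\tau$ and the entire optimal decay curve.

Without false positives, $\tau$ depends on three numbers: the decay rate $\varepsilon_1>0$ attainable when the network is known, the rate $\varepsilon_0$ attainable without data, and the tail exponent $\lambda$ of the testing delay at the best-tested node. If $\lambda>0$ and the daily recording fraction is uncertain by any fixed amount, then $1/\tau$ is the median of these numbers. With exactly calibrated data, $\tau$ follows a three-regime formula. We also treat false positives. The optimum is approached by a distributed strategy driven by the reports of one node, and the converse covers all centralized randomized strategies.

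## I. Introduction

An authority fighting an outbreak must divide limited treatment among communities without knowing where transmission is currently strongest. Its evidence is a stream of positive tests, each reported a random time after the infection. How quickly can it end the outbreak, and which property of the testing system decides the answer?

Zhang, Leung, Butler and Paré [1], building on [2], combined a time-varying networked SIR model with geometric testing delays and feedback on the healing rates. Their strategy achieves exponential eradication, but it requires the current infection rates and has no shared budget. Their estimator is analyzed after replacing the random counts by their means. The resulting error [1, Prop. 1] is independent of the testing probability, so it cannot show what faster testing is worth.

Optimal allocations have been found for known networks [3], and robust ones for networks constrained by noiseless data collected in advance [4]. The feedback results in [5], [6] use the true state. Casella [7] derived delay limits for linear controllers and noted the absence of a theorem covering arbitrary feedback. Parag and coauthors quantified the limits on detecting resurgence [8] and on making timely threshold decisions [9]. The closest converse is by Hoffmann and Caramanis [10], who showed that noisy observation of individuals raises the curing budget on a known binary tree. To our knowledge, matching upper and lower bounds on the eradication time from delayed case counts have not been obtained.

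The mechanism behind our result is the backlog. If the delay has tail $e^{-\lambda d}$, then about $me^{-\lambda k}$ of the initial cases are reported on day $k$. Deconvolution removes the mean of these reports, but it leaves a fluctuation of size $\sqrt{me^{-\lambda k}}$. An epidemic pushed below that level cannot be seen, so the controller can no longer follow changes in the network. We prove that this obstruction, together with its analogues for false positives and uncertain recording, determines the optimum.

### A. Paper Contributions

Under Assumptions 1–3 below, and for slowly varying infection rates, we obtain the following.

- We determine the minimax decay curve and eradication time on the logarithmic scale; see Theorem 1 and Corollary 1. The network may be directed, and the delays may have any laws that possess tail exponents. False positives and false negatives, left for future work in [1], are included.
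- We construct a causal estimator for every such delay law and bound its error in closed loop; see Lemma 5 and Proposition 1.
- We give a distributed strategy in which one node broadcasts one bit per review period, and we prove a nonasymptotic decay bound for it; see Theorem 2.

Cycling through candidate controllers until one passes a performance test is a classical idea [11], [12], as is the frozen-time analysis of slow variation [13]. We use both.

### B. Paper Outline

Section II gives the model and the questions. Section III states the main theorem. Section IV builds the estimator, and Section V proves achievability. Section VI gives an example, and Section VII concludes. The converse is proved in the Appendix.

### C. Notation

We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. Vector inequalities are entrywise. Sequences vanish at negative arguments, and $*$ denotes convolution. A $1\times1$ matrix is called irreducible if it is positive. The constant $K$ may change from line to line. It never depends on time, the outbreak size, the population sizes, or the unknown parameter sequences.

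## II. Model and Problem Formulation

Node $v_i$, $i\in[n]$, has $N_i$ individuals. At time $k$, $S_i(k)$ of them are susceptible and $X_i(k)$ are infected. Given the past, the numbers of newly infected and still infected individuals are independent, with

$$
\begin{aligned}
I_i(k+1)&\sim \mathrm{Bin}\Big(S_i(k),\ \min\Big\{1,\ h\sum_j\beta_{ij}(k)\frac{X_j(k)}{N_j}\Big\}\Big),\\
H_i(k+1)&\sim \mathrm{Bin}\big(X_i(k),\ 1-h\gamma_i(k)\big).
\end{aligned}\tag{1}
$$

Then $X(k+1)=H(k+1)+I(k+1)$ and $S(k+1)=S(k)-I(k+1)$. When the minimum is inactive, the conditional means of the proportions follow the recursion of [1]. We set $I(0)=X(0)$ and $Z(k)=|X(k)|$.

Define the transmission matrix and the healing effort by

$$A_{ij}(k)=h\beta_{ij}(k)S_i(0)/N_j,\qquad u_i(k)=-\log(1-h\gamma_i(k)),$$

and let

$$M(A,u)=\mathrm{diag}(e^{-u_i})+A,\qquad r(A,u)=-\log\rho(M(A,u)).$$

**Assumption 1.** Each $A(k)$ lies in a known compact set $\mathcal A$ of nonnegative irreducible matrices. Each $u(k)$ must lie in a compact convex budget set $\mathcal U\subset(0,\infty)^n$. The informed and blind decay rates

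$$\varepsilon_1=\min_{A\in\mathcal A}\max_{u\in\mathcal U}r(A,u),\qquad \varepsilon_0=\max_{u\in\mathcal U}\min_{A\in\mathcal A}r(A,u)\tag{2}$$

satisfy $\varepsilon_1>0$.

We always have $\varepsilon_0\le\varepsilon_1$, and $\varepsilon_0$ may be negative.

We next describe the testing data. For an individual infected at $v_i$ at time $k\ge0$, a positive result falls due at time $k+d$ with probability $g_i(d)$, $d\ge1$. With the remaining probability no result ever falls due, which models false negatives and untested cases. As in [1], delays are independent of one another and of transmission and recovery.

A result due at $v_i$ at time $k$ is recorded independently with probability $w_i(k)$. The confirmed count $C_i(k)$ is the number of recorded results plus an independent Poisson number of false positives with known mean $f$.

**Assumption 2.** The laws $g_i$ are known and nonzero, and the limits

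$$\lambda_i=\lim_{d\to\infty}-d^{-1}\log g_i(d)\in[0,\infty]$$

exist. Put $\lambda=\max_i\lambda_i$. The data are of one of two kinds.

- *Calibrated:* $w_i(k)\equiv1$. We set $\nu=0$.
- *Uncalibrated:* the $w_i(k)$ are unknown numbers in $[1-\nu,1]$, for a fixed $\nu\in(0,1)$. In this case we assume $\lambda>0$.

We fix a node $v_o$ with $\lambda_o=\lambda$ and call it the *sentinel*. For the delay in [1], a constant plus a geometric variable with parameter $p_i$, we have $\lambda_i=-\log(1-p_i)$.

**Definition 1.** A *scenario* is a deterministic choice of the sequences $A(\cdot)$ and $w(\cdot)$. With $D$ the diameter of $\mathcal A$, it is *$\delta$-slow* if

$$\sum_{j=k}^{k'-1}\|A(j+1)-A(j)\|\le D+\delta(k'-k)\quad\text{for all }k<k'.\tag{3}$$

This allows both gradual drift and infrequent jumps.

**Definition 2.** A *strategy* chooses $u(k)\in\mathcal U$ as a function of $C(0),\dots,C(k)$ and an independent random seed. A *sentinel strategy* is deterministic and uses only $C_o(0),\dots,C_o(k-j_0)$, where $j_0\ge0$ is an arbitrary fixed communication lag.

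The removal counts in [1] are generated from confirmed cases and the chosen healing rates. A strategy can therefore simulate them with its seed.

We seek eradication without herd immunity, so we cap the total number of infections at $Q$. Let $\chi(k)$ be the indicator of $\sum_{j\le k}|I(j)|\le Q$.

**Assumption 3.** The quantities $n,\mathcal A,\mathcal U,g_i,\nu$ are fixed, $Z(0)\le m$, and

$$m\to\infty,\qquad Q/m\to\infty,\qquad \min_iS_i(0)/Q\to\infty.$$

Either $f=m^\varphi$ for a fixed $\varphi\in(0,1]$, or $f=0$, in which case we set $\varphi=0$.

We study three questions.

(i) What decay can any strategy guarantee, and when can it reach $Z=0$?

(ii) How accurately can recent infections be estimated from the random counts?

(iii) Can a distributed strategy match the centralized optimum?

## III. Stability Analysis

### A. Preliminaries

We use two classical results.

**Lemma 1** (Kingman [14]). *If each entry of a nonnegative matrix is identically zero or a log-convex function of a parameter in a convex set, then the same holds for its spectral radius.*

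**Lemma 2** (Pólya [15, Theorem 56]). *If a real polynomial $P$ is positive on $[0,\infty)$, then $(1+z)^jP(z)$ has positive coefficients for all large $j$.*

The next lemma collects the matrix facts we need. Its second part is a discrete form of the time-averaging comparison in [16].

**Lemma 3.** *Under Assumption 1, $r$ is continuous, $r$ is concave in $u$, and the following hold.*

1. *There is $\kappa_0$ with $\|M(A,u)^j\|\le\kappa_0e^{-jr(A,u)}$ for all $A\in\mathcal A$, $u\in\mathcal U$ and $j\ge0$.*
2. *If $u^1,\dots,u^L\in\mathcal U$ have average $\bar u$ and $x\ge0$, then*
$$|M(A,u^L)\cdots M(A,u^1)x|\ge e^{-Lr(A,\bar u)}\min_ix_i.$$
3. *There is a probability measure $\mu$ on $\mathcal A$ with $\int r(A,u)\,d\mu(A)\le\varepsilon_0$ for every $u\in\mathcal U$.*

*Proof.* See Appendix A. ∎

Fix a scenario and a strategy. Let $\mathcal F_k$ be generated by the seed, all false positives, the epidemic through time $k$, and the delays and recording outcomes of everyone infected before time $k$. Then $u(k)$ is $\mathcal F_k$-measurable, and (1) holds given $\mathcal F_k$.

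Write $M(k)=M(A(k),u(k))$. For a tolerance $\eta>0$, call step $k$ *regular* if

$$|I(k+1)-A(k)X(k)|+|H(k+1)-\mathrm{diag}(e^{-u_i(k)})X(k)|\le\eta Z(k).$$

**Lemma 4.** *There are $\kappa\ge\max\{n,\kappa_0\}$ and $\eta_0>0$, depending only on $\mathcal A$ and $\mathcal U$, such that the following hold for $\eta\le\eta_0$.*

1. *Always $\mathbb E[X(k+1)\mid\mathcal F_k]\le M(k)X(k)$ and $\|M(k)\|\le\kappa$. If step $k$ is regular, then $Z(k)/\kappa\le Z(k+1)\le\kappa Z(k)$.*
2. *If steps $k,\dots,k+j-1$ are regular, then*
$$|X(k+j)-M(k+j-1)\cdots M(k)X(k)|\le j\kappa^j\eta Z(k).$$
3. *If the $n+1$ steps before time $k$ are regular, then $X_i(k)\ge I_i(k)\ge Z(k)/\kappa$ for every $i$.*
4. *If $Q/\min_iS_i(0)$ is small enough in terms of $\eta$, then on $\{\chi(k)=1\}$,*
$$\mathbb E\big[(Z(k)+Z(k+1))\mathbf 1\{\text{step }k\text{ is irregular}\}\mid\mathcal F_k\big]\le K,$$
*where $K$ depends on $\eta$.*

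*Proof.* See Appendix A. ∎

### B. Optimal Convergence to the Healthy States

We measure time in units of $\log m$ and write $k_t=\lfloor t\log m\rfloor$. Define the *visibility floor*

$$
\psi(t)=\begin{cases}\max\{(1-\lambda t)/2,\ \varphi/2\}&\text{for calibrated data},\\ \max\{1-\lambda t,\ \varphi/2\}&\text{for uncalibrated data},\end{cases}
$$

with the first term omitted when $\lambda=\infty$. Let

$$
\begin{aligned}
a(t)&=\max\{1-\varepsilon_1t,\ \psi(t)\},\\
\alpha(t)&=\min_{0\le s\le t}\{a(s)-\varepsilon_0(t-s)\},\\
\tau&=\inf\{t:\alpha(t)\le0\}\in(0,\infty].
\end{aligned}\tag{4}
$$

The function $a$ is convex and nonincreasing. If $\varepsilon_0\le0$, then $\alpha=a$. If $\varepsilon_0>0$, then $\alpha$ follows $a$ while the slope of $a$ is at most $-\varepsilon_0$, and afterwards has slope $-\varepsilon_0$. In both cases $\alpha$ is continuous and nonincreasing.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $t>0$ and $\zeta>0$.*

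*(a) There are $\delta>0$ and, for each $m$, a sentinel strategy such that*

$$\mathbb P\big(\chi(k_t)=1,\ Z(k_t)\le m^{\alpha(t)+\zeta}\big)\to1,$$

*uniformly over $\delta$-slow scenarios and initial states with $Z(0)\le m$. If $t>\tau$, the bound on $Z(k_t)$ can be replaced by $Z(k_t)=0$.*

*(b) Suppose that $t<\tau$, $\zeta<\alpha(t)$, and $X_i(0)=\lfloor m/n\rfloor$ for all $i$. Then, for every $\delta>0$,*

$$\sup_{\text{strategies}}\ \inf_{\delta\text{-slow scenarios}}\mathbb P\big(\chi(k_t)=1,\ Z(k_t)\le m^{\alpha(t)-\zeta}\big)\to0.$$

*Proof.* Part (a) is proved in Section V and part (b) in Appendix B. ∎

**Corollary 1.** *Let Assumptions 1–3 hold with $f=0$. For uncalibrated data,*

$$\tau=\frac1{\operatorname{median}\{\varepsilon_0,\lambda,\varepsilon_1\}}.\tag{5}$$

*For calibrated data, with $1/0=\infty$,*

$$
\tau=\begin{cases}
1/\varepsilon_1,&\lambda\ge\varepsilon_1,\\[2pt]
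1/\lambda,&2\varepsilon_0\le\lambda<\varepsilon_1,\\[2pt]
\dfrac{\varepsilon_0+\varepsilon_1-\lambda}{\varepsilon_0(2\varepsilon_1-\lambda)},&\lambda<\min\{\varepsilon_1,2\varepsilon_0\}.
\end{cases}\tag{6}
$$

*If instead $\varphi>0$, then for either kind of data $\tau<\infty$ if and only if $\varepsilon_0>0$.*

*Proof.* Let $f=0$. For uncalibrated data, $a(t)=\max\{1-\min(\lambda,\varepsilon_1)t,0\}$, which gives (5). The same expression for $a$ holds for calibrated data when $\lambda\ge\varepsilon_1$.

For calibrated data with $\lambda<\varepsilon_1$, the slope of $a$ changes from $-\varepsilon_1$ to $-\lambda/2$ at time $1/(2\varepsilon_1-\lambda)$, at height $(\varepsilon_1-\lambda)/(2\varepsilon_1-\lambda)$. From there $\alpha$ has slope $-\max\{\lambda/2,\varepsilon_0\}$ while it is positive. This gives (6).

If $\varphi>0$, then $a\ge\varphi/2$, so $\alpha$ reaches zero exactly when $\varepsilon_0>0$. ∎

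**Remark 1.** The delay laws enter $\tau$ only through the tail at the best-tested node. Fixed laboratory delays and constant underreporting affect the admissible $\delta$ and the lower-order terms, but not $\tau$. Within the middle regime of (6), a larger healing budget leaves $\tau$ unchanged, while faster testing at a single node reduces it. Comparing (5) and (6), exact calibration reduces $\tau$ precisely when $\lambda<\min\{\varepsilon_1,2\varepsilon_0\}$ and $\varepsilon_0<\varepsilon_1$.

This answers question (i).

## IV. State Estimation from Testing Data

Write $g=g_o$. Exact causal inversion of $g$ can be unstable, because its generating function may have zeros. We therefore estimate a positively weighted sum of past infections, which suffices for control.

**Lemma 5.** *Let $\sigma>0$ and $\tilde q<\min\{\lambda,2\sigma\}$. There is a real sequence $F$, vanishing for $j<j_0$, such that*

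- *(F1) $F(j)^2+(g*F^2)(j)\le Ke^{-\tilde qj}$ for all $j\ge0$;*
- *(F2) for $b=F*g$, the sequence $e^{\sigma d}b(d)$ is nonnegative and nondecreasing, with a finite positive limit.*

*If $\sigma<\lambda$, one can take $F(j)=e^{-\sigma j}\mathbf 1\{j\ge j_0\}$.*

*Proof.* Since $\sum_dg(d)e^{\tilde qd}<\infty$, property (F1) follows from $|F(j)|\le Ke^{-\tilde qj/2}$. If $\sigma<\lambda$, the stated choice satisfies this bound. It also gives $e^{\sigma d}b(d)=\sum_{j\le d-j_0}g(j)e^{\sigma j}$, which proves (F2).

In general, $G(z)=\sum_dg(d)z^d$ is analytic near the closed disc $|z|\le e^{\tilde q/2}$, because $\tilde q/2<\lambda$. Let $P$ be the monic polynomial whose zeros are those of $G$ in this disc, with multiplicity. It is real. It has no positive zero, because $G$ is nonzero and has nonnegative coefficients.

Apply Lemma 2 to $P$ after removing its zeros at the origin. This gives a nonzero polynomial $\tilde P(z)=z^{j_0}(1+z)^{j_1}P(z)$ with nonnegative coefficients $\tilde P_j$. Define

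$$\sum_jF(j)z^j=\frac{\tilde P(z)}{G(z)(1-e^{-\sigma}z)}.$$

This function is analytic near the disc and vanishes to order at least $j_0$ at the origin. Cauchy's estimate gives the bound on $|F(j)|$. Finally, $e^{\sigma d}b(d)=\sum_{j\le d}\tilde P_je^{\sigma j}$, which proves (F2). ∎

The sentinel computes

$$Y(k)=\sum_{j=0}^kF(j)\big(C_o(k-j)-f\big).\tag{7}$$

For uncalibrated data we always take $\sigma<\lambda$ and the nonnegative exponential filter.

**Remark 2.** For a geometric delay with parameter $p$, we can take $P(z)=z$ and $j_1=0$. When $f=0$, (7) is then a lagged, exponentially smoothed version of the estimator $(C(k)-(1-p)C(k-1))/p$ of [1].

An individual infected at $v_o$ at time $j$ contributes to $Y(k)$ an amount with mean

$$b_{k,j}=\sum_dg(d)w_o(j+d)F(k-j-d).$$

Define the signal $\bar Y(k)=\sum_{j\le k}b_{k,j}I_o(j)$ and the error $\xi(k)=Y(k)-\bar Y(k)$.

**Proposition 1.** *Under every strategy and scenario,*

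$$(1-\nu)(b*I_o)(k)\le\bar Y(k)\le(b*I_o)(k),\tag{8}$$

$$\mathbb E[\chi(k)\xi(k)^2]\le K\sum_{j=0}^ke^{-\tilde q(k-j)}\big(\mathbb E[\chi(j)I_o(j)]+f\big).\tag{9}$$

*Proof.* Inequality (8) holds because either $w_o\equiv1$ or $F\ge0$.

Write $\xi(k)=\xi_*+\sum_{j\le k}\xi_j$. Here $\xi_*$ is the centered contribution of the false positives, and $\xi_j$ is that of the individuals infected at time $j$. The variable $\xi_*$ is $\mathcal F_0$-measurable and has variance $f\sum_{j\le k}F(j)^2$. The variable $\xi_j$ is $\mathcal F_{j+1}$-measurable, and

$$\mathbb E[\xi_j\mid\mathcal F_j]=0,\qquad \mathbb E[\xi_j^2\mid\mathcal F_j]\le I_o(j)\,(g*F^2)(k-j).$$

Hence the terms of $\xi_*+\sum_j\chi(j)\xi_j$ are orthogonal. Their sum equals $\xi(k)$ when $\chi(k)=1$, so (F1) gives (9). ∎

This answers question (ii). Lemma 6 in the Appendix shows that no other use of the data helps below the floor.

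## V. Distributed Eradication Strategy

Fix a target rate $0<\varepsilon<\varepsilon_1$ and a real number $q<\min\{\lambda,\varepsilon\}$. For uncalibrated data, also require $\varepsilon<\lambda$. Choose

$$\varepsilon<\varepsilon''<\varepsilon'<\sigma<\varepsilon_1,\qquad q<\tilde q<\min\{\lambda,\varepsilon\},$$

with $\sigma<\lambda$ for uncalibrated data, and take $F$ from Lemma 5. By compactness there is a finite list $u^1,\dots,u^J\in\mathcal U$ such that each $A\in\mathcal A$ has $r(A,u^j)>\sigma$ for some $j$.

The strategy starts with $u^1$ and reviews its choice at times $k=\ell,2\ell,\dots$:

$$
\begin{cases}
\text{keep the current allocation},&\text{if }Y(k)\le e^{-\varepsilon'\ell}Y(k-\ell),\\
\text{move cyclically to the next one},&\text{otherwise}.
\end{cases}\tag{10}
$$

Each node stores only its own coordinates of the list. The sentinel knows the outcome of a review $j_0$ steps in advance, so this one bit can be relayed across the network. The budget is respected at every step.

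**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\varepsilon$ and $q$ as above. There are $\ell$ and $\delta,c,K>0$ with the following property. If $m\ge1$, $Z(0)\le m$, $f\le m$ and $Q\le c\min_iS_i(0)$, then under (10), in every $\delta$-slow scenario,*

$$\mathbb E[\chi(k)Z(k)]\le K\Big(me^{-\varepsilon k}+\sqrt{me^{-qk}+f+1}\Big)\quad\text{for all }k\ge0.\tag{11}$$

*Proof.* **Step 1: a potential that the sentinel can observe.** Put

$$W(k)=Z(k)+\sum_{d=0}^ke^{-\sigma d}I_o(k-d).$$

Since $I_o\le Z$, for $j\ge1$ we have

$$W(k+j)\le e^{-\sigma j}\big(W(k)-Z(k)\big)+2\sum_{i=1}^je^{-\sigma(j-i)}Z(k+i).\tag{12}$$

Let $d_0$ be the first index with $b(d_0)>0$. We enlarge $\kappa$, independently of $\ell$ and $\eta$, so that three properties hold.

- Always $\mathbb E[W(k+1)\mid\mathcal F_k]\le\kappa W(k)$.
- At a regular step, $W(k)/\kappa\le W(k+1)\le\kappa W(k)$.
- If the $n+1+d_0$ steps before time $k$ are regular, then $W(k)/\kappa\le\bar Y(k)\le\kappa W(k)$.

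The first two follow from Lemma 4(1). For the third, (8) and (F2) give the upper bound. They also show that a constant multiple of $\bar Y(k)$ dominates the sum of the terms of $W(k)$ with $d\ge d_0$, and in particular $I_o(k-d_0)$. By Lemma 4(1) and 4(3), the remaining terms are at most a constant multiple of $I_o(k-d_0)$.

Now choose $\ell\ge n+1+d_0$, then a multiple $L$ of $\ell$, and then $\eta\le\eta_0$, such that

$$
16\kappa^3\ell e^{-\sigma\ell}\le e^{-\varepsilon'\ell},\qquad
(4\kappa^{\ell+2})^Je^{-\varepsilon'(L-J\ell)}\le e^{-\varepsilon''L},\qquad
2\ell\kappa^\ell\eta\le e^{-\sigma\ell}.\tag{13}
$$

Choose $c$ so that Lemma 4(4) applies.

**Step 2: good epochs.** Divide time into epochs of length $L$. An epoch starting at $k$ is *calm* if $\|A(k')-A(k)\|\le\eta$ throughout it. A calm epoch is *good* if all its steps are regular and

$$|\xi(k')|\le W(k')/(2\kappa)\quad\text{for }k'=k+\ell,k+2\ell,\dots,k+L.\tag{14}$$

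In a good epoch, $W/(2\kappa)\le Y\le2\kappa W$ at these review times.

Let $u^\star$ be an entry of the list with $r(A(k),u^\star)>\sigma$. Suppose it is used between two consecutive review times $k'$ and $k'+\ell$ from (14). Each step then differs from multiplication by $M(A(k),u^\star)$ by at most $2\eta Z$ in norm. Telescoping, Lemma 3(1) and (13) give, for $j\le\ell$,

$$Z(k'+j)\le(\kappa e^{-\sigma j}+2j\kappa^j\eta)Z(k')\le2\kappa e^{-\sigma j}Z(k').$$

By (12), $W(k'+\ell)\le4\kappa\ell e^{-\sigma\ell}W(k')$. By (13), the review at $k'+\ell$ is passed.

Consequently, at most $J-1$ of the reviews at $k+2\ell,\dots,k+L$ fail. Across a period ending in a failed review, $Y$ grows by a factor of at most $4\kappa^{\ell+2}$. Moreover, $Y(k+\ell)\le2\kappa^{\ell+1}W(k)$ and $W(k+L)\le2\kappa Y(k+L)$. Hence (13) gives

$$W(k+L)\le e^{-\varepsilon''L}W(k)\quad\text{in a good epoch}.$$

**Step 3: the other epochs.** By (12), every calm epoch satisfies

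$$W(k+L)\le e^{-\varepsilon''L}W(k)+2\cdot\mathbf 1\{\text{not good}\}\sum_{j=1}^LZ(k+j).$$

We bound the last sum on $\{\chi(k+L)=1\}$, where $\chi=1$ throughout the epoch.

If all steps are regular but (14) fails at $k'$, the sum is at most $L\kappa^LW(k')\le2L\kappa^{L+1}|\xi(k')|$.

If the first irregular step is $k'$, the terms up to time $k'$ are at most $\kappa^LZ(k')$. The later terms have conditional mean at most $\kappa^LZ(k'+1)$ given $\mathcal F_{k'+1}$. By Lemma 4(4), this case contributes at most $K$ in expectation.

Thus $y_j=\mathbb E[\chi(jL)W(jL)]$ satisfies

$$y_{j+1}\le\pi_jy_j+K+K\max_{jL<k'\le(j+1)L}\mathbb E[\chi(k')\xi(k')^2]^{1/2},\tag{15}$$

where $\pi_j=e^{-\varepsilon''L}$ for calm epochs and $\pi_j=\kappa^L$ otherwise. By (3), at most $(D+\delta Li)/\eta$ of any $i$ consecutive epochs are not calm. Since $\varepsilon<\varepsilon''$, for small $\delta$ we obtain

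$$\pi_j\pi_{j+1}\cdots\pi_{j+i-1}\le Ke^{-\varepsilon Li}\quad\text{for all }i,j.\tag{16}$$

**Step 4: solving the recursion.** Put $\Psi(k)=me^{-qk}+f+1$. Then

$$\Psi(k)\le3e^{q(k'-k)}\Psi(k')\quad\text{for }k\le k'.\tag{17}$$

This is immediate for $q\ge0$, and it follows from $f+1\le2m$ for $q<0$. We prove by induction that, for a large constant $\Lambda\ge2$,

$$y_j\le\Lambda\big(me^{-\varepsilon jL}+\sqrt{\Psi(jL)}\big).\tag{18}$$

The case $j=0$ holds because $y_0\le2m$. Assume (18) up to index $j$. Its right side is at most $2\Lambda\Psi(jL)$, and likewise at earlier indices. Therefore $\mathbb E[\chi(k)I_o(k)]\le K\Lambda\Psi(k)$ for all $k\le(j+1)L$.

Since $\tilde q>q$, (9) and (17) give $\mathbb E[\chi(k)\xi(k)^2]\le K\Lambda\Psi(k)$ in the same range. Iterating (15), and using (16), (17) and $q/2<\varepsilon$,

$$
\begin{aligned}
y_{j+1}&\le Kme^{-\varepsilon(j+1)L}+K\sqrt\Lambda\sum_{i=0}^je^{-\varepsilon(j-i)L}\sqrt{\Psi((i+1)L)}\\
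&\le Kme^{-\varepsilon(j+1)L}+K\sqrt\Lambda\,\sqrt{\Psi((j+1)L)}.
\end{aligned}
$$

Here $K$ does not depend on $\Lambda$ or $j$, so $\Lambda=\max\{2,K,K^2\}$ closes the induction. Within an epoch the conditional mean of $W$ grows by at most $\kappa^L$, and (11) follows. ∎

We now add a single switch to the blind allocation.

*Proof of Theorem 1(a).* Fix a small $\zeta'>0$. Take $\varepsilon$ close to $\varepsilon_1$ for calibrated data, and close to $\min\{\varepsilon_1,\lambda\}$ for uncalibrated data. Take $q>-1/(2t)$ close to $\min\{\lambda,\varepsilon\}$. Using $x/2\le\max\{x,0\}$, Theorem 2 gives

$$\mathbb E[\chi(k_s)Z(k_s)]\le Km^{a(s)+\zeta'}\quad(0\le s\le t),\qquad \sum_{k\le k_t}\mathbb E[\chi(k)Z(k)]\le Km.\tag{19}$$

If $\varepsilon_0\le0$, use (10) throughout. If $\varepsilon_0>0$, take $\zeta'<\varepsilon_0$ and let $s$ attain the minimum in (4). At time $k_s$, switch permanently to an allocation $u^0$ attaining $\varepsilon_0$ in (2).

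To analyze the switch, consider $L'$ steps during which $A$ stays within $\eta'$ of its starting value. By Lemma 3(1), the product of the matrices $M(A(k),u^0)$ over these steps has norm at most $\kappa e^{-\varepsilon_0L'}+L'\kappa^{L'}\eta'$. For large $L'$ and small $\eta'$, this is at most $e^{-(\varepsilon_0-\zeta'/2)L'}$. After decreasing $\delta$, the counting argument for (16) and Lemma 4(1) give

$$\mathbb E[\chi(k)Z(k)]\le Ke^{-(\varepsilon_0-\zeta')(k-k_s)}\,\mathbb E[\chi(k_s)Z(k_s)]\quad(k\ge k_s).$$

In both cases the second bound of (19) remains valid, and

$$\mathbb E[\chi(k_t)Z(k_t)]\le Km^{\alpha(t)+(1+t)\zeta'}.\tag{20}$$

If $\chi(k_t)=0$, then $Z(0)+\sum_{k<k_t}\chi(k)|I(k+1)|>Q$. This has probability at most $Km/Q\to0$. Markov's inequality and (20) now prove the first claim when $(1+t)\zeta'<\zeta$.

Let $t>\tau$. If $\varepsilon_0>0$, then $\alpha(t)<0$, and (20) proves extinction for small $\zeta'$.

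If $\varepsilon_0\le0$, then finiteness of $\tau$ forces $f=0$ and $\tau=1/\min\{\lambda,\varepsilon_1\}$. Fix $t'\in(\tau,t)$ and take $\varepsilon,q>1/t'$. By (11), $\mathbb E[\chi(k)Z(k)]\le K$ for all $k\ge k_{t'}$.

Fix $z\ge1$. For large $m$, on $\{\chi(k)=1,\ 0<Z(k)\le z\}$, everyone recovers and nobody is infected in the next step with conditional probability at least

$$c_z=(1-e^{-u_{\min}})^ze^{-2\kappa z}>0,$$

where $u_{\min}$ is the smallest coordinate occurring in $\mathcal U$. The events $\{Z(k)>0,\ Z(k+1)=0\}$ are disjoint, so

$$\sum_k\mathbb P\big(\chi(k)=1,\ 0<Z(k)\le z\big)\le1/c_z.$$

The events $\{\chi(k)Z(k)>0\}$ decrease in $k$. Averaging over $k_{t'}<k\le k_t$ gives

$$\mathbb P\big(\chi(k_t)Z(k_t)>0\big)\le\frac Kz+\frac1{c_z(k_t-k_{t'})}.$$

Let $m\to\infty$ and then $z\to\infty$. ∎

Together with Theorem 1(b), this answers question (iii).

## VI. Example

Consider five nodes, one of which is an unknown hot spot that occasionally moves. With $\mathbf e_j$ the standard basis vectors, let

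$$
\mathcal A=\{0.3\,\mathbf e_j\mathbf e_j^\top+0.002\,\mathbf 1\mathbf 1^\top:j\in[5]\},\qquad
\mathcal U=\Big\{u:u_i\ge0.1,\ \sum_i(u_i-0.1)\le R\Big\},
$$

where $0.5\le R\le1.25$.

Giving an extra $0.5$ to the hot spot yields $\rho\le e^{-0.1}+0.01$, so $\varepsilon_1>0.089$. By symmetry and concavity, a uniform allocation is optimal without data. Such an allocation has $\rho\ge0.3+e^{-0.35}>1$, so $\varepsilon_0<0$.

Suppose that $f=0$ and that all delays are geometric with $p_i=0.05$. Then $\lambda\approx0.0513$ and $\tau\approx19.5$ for every $R$ in this range. Multiplying the budget by $2.5$ therefore leaves $\tau$ unchanged. Raising $p_i$ to $0.2$ at a single node gives $\tau<11.3$, even with the smallest budget. If instead $\varphi>0$, then $\tau=\infty$ for all of these budgets, however fast the tests are.

## VII. Conclusion

For slowly varying networks and outbreaks far from herd immunity, we determined the minimax decay curve and eradication time under delayed testing. The reports of one sentinel suffice to approach the centralized optimum, and the delay matters to leading order only through its tail.

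The optimality statement concerns the leading order in $\log m$ on a fixed network. The admissible $\delta$ depends on the desired accuracy, and the list in (10) may be exponentially long in $n$. The converse also applies when arbitrarily fast variation is allowed, but we do not claim that it is tight there. That case, and unknown networks that grow with $m$, remain open.

## Appendix

### A. Proofs of Lemmas 3 and 4

By compactness there is $c_0\in(0,1]$ such that $e^{-u_i}\ge c_0$ on $\mathcal U$ and, for each $A\in\mathcal A$, the entries of size at least $c_0$ form an irreducible matrix. In particular, each row of $A$ contains such an entry.

Start at any node and follow these entries through a product of matrices $M(A,u)$, with $A$ and $u$ varying. The reachable set never shrinks, and it grows at each step until it contains all nodes. Hence every product of $n$ such matrices has all entries at least $c_0^n$.

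*Proof of Lemma 3.* The spectral radius is continuous and at least $c_0$, so $r$ is continuous. Lemma 1 gives concavity.

1) Let $v>0$ be a left Perron vector of $M=M(A,u)$. From $v^\top M^n=\rho^nv^\top$ we get $\max_iv_i/\min_iv_i\le(\rho/c_0)^n$, which is bounded. Also $\|M^j\|\le\rho^j\max_iv_i/\min_iv_i$.

2) Let $\Pi$ be the product. Its entries are nonnegative combinations of exponentials of linear functions of $(u^1,\dots,u^L)$. By Lemma 1, $\log\rho(\Pi)$ is jointly convex in these variables. It is also invariant under their cyclic shifts. Averaging the shifts gives $\rho(\Pi)\ge\rho(M(A,\bar u))^L$. Finally,

$$|\Pi x|\ge(\mathbf 1^\top\Pi\mathbf 1)\min_ix_i\ge\rho(\Pi)\min_ix_i.$$

3) The minimax theorem [17] allows the maximum and minimum of a continuous concave–convex function on compact convex sets to be exchanged. Apply it to $(u,\mu)\mapsto\int r(A,u)\,d\mu(A)$, with the weak topology on probability measures. ∎

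*Proof of Lemma 4.* The infection probability in (1) is $\min\{1,(A(k)X(k))_i/S_i(0)\}$, which gives the bound on the conditional mean. At a regular step, $|X(k+1)-M(k)X(k)|\le\eta Z(k)$. For $\eta\le c_0/2$, part 1 therefore holds with $\kappa_1=\max\{2/c_0,\ 1+\max\|M\|\}$. Part 2 follows by telescoping.

For part 3, apply part 2 with $j=n$. For small $\eta_0$,

$$X_i(k-1)\ge\tfrac12c_0^nZ(k-1-n)\ge\tfrac12c_0^n\kappa_1^{-n}Z(k-1).$$

Thus $I_i(k)\ge(\tfrac12c_0^{n+1}\kappa_1^{-n}-\eta)Z(k-1)$. Decrease $\eta_0$ and take $\kappa\ge\kappa_1$ large enough.

For part 4, on $\{\chi(k)=1\}$ we have $Z(k)\le Q$ and $S_i(0)-S_i(k)\le Q$. For small $Q/\min_iS_i(0)$, the minimum in (1) is inactive and

$$\big|\mathbb E[I(k+1)\mid\mathcal F_k]-A(k)X(k)\big|\le\eta Z(k)/2.$$

Let $E$ be the $\ell_1$ distance of $(I(k+1),H(k+1))$ from its conditional mean. A binomial variance is at most its mean, so $\mathbb E[E^2\mid\mathcal F_k]\le2n\kappa Z(k)$. At an irregular step, $Z(k)>0$ and $E>\eta Z(k)/2$. Therefore

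$$Z(k)+Z(k+1)\le(1+\kappa)Z(k)+E\le KE^2/Z(k).$$

Taking conditional expectations completes the proof. ∎

### B. Proof of Theorem 1(b)

We construct a random $\delta$-slow scenario under which the stated probability tends to zero, uniformly over strategies. The infimum over scenarios is at most this average.

**The scenario.** Fix $\zeta'>0$ with $(1+\varepsilon_1+2t)\zeta'<\zeta$. Choose an integer $L\ge\max\{n+1,D/\delta\}$ with $2\kappa\le e^{\zeta'L}$. Then choose $\eta\le\eta_0$ with $L\kappa^L\eta\le e^{-L\max r}/(2\kappa)$.

Let $s_0$ be the smallest nonnegative number such that $a=\psi$ on $[s_0,\infty)$. The function $\psi(s)+\varepsilon_1s-1$ is convex and is nonpositive at zero. Hence $a(s)=1-\varepsilon_1s$ on $[0,s_0]$.

Block $j$ consists of steps $jL,\dots,(j+1)L-1$. Put $t_j=jL/\log m$. Call the block *early* if $t_j<s_0+\zeta'$, and *late* otherwise. On each block the matrix is a constant $A_j$, chosen as follows.

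- On early blocks, $A_j$ attains the minimum defining $\varepsilon_1$.
- On late blocks, the $A_j$ are independent, with the law $\mu$ of Lemma 3(3).

For uncalibrated data, the $w_i(k)$ are independent and uniform on $[1-\nu,1]$. Every realization is $\delta$-slow.

Let $\mathcal G_j$ be the history at time $jL$. It contains the seed, the matrices $A_0,\dots,A_{j-1}$, and the epidemic, recording probabilities and false positives through that time. It also specifies whose results have fallen due, when they did, and whether they were recorded. It contains no further information about pending delays.

Let $\bar u_j$ be the average allocation in block $j$, and put $r_j=r(A_j,\bar u_j)$. Then $r_j$ is bounded and $\mathcal G_{j+1}$-measurable, and $r_j\le\varepsilon_1$ on early blocks. Call block $j$ *hidden* if it is late and $Z(jL)\le m^{\psi(t_j)-\zeta'}$.

**Lemma 6.** *Uniformly over strategies and blocks with $t_j\le t$,*

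$$\mathbb E\Big[\mathbf 1\{j\text{ is hidden}\}\big(\mathbb E[r_j\mid\mathcal G_j]-\varepsilon_0\big)^+\Big]\to0.$$

*Proof.* Write $k=jL$ and $\psi=\psi(t_j)$. For a late block, $\psi=a(t_j)\ge\alpha(t)>\zeta'$. Condition on $\mathcal G_j$ and suppose that the block is hidden.

Let $\mathsf C$ be the array of counts at all nodes at times $k+1,\dots,k+L$. Let $\mathsf C^\circ$ be the same array with the reports of individuals infected after time $k$ deleted. The array $\mathsf C^\circ$ is independent of $A_j$, and $\bar u_j$ is a $\mathcal U$-valued function of $\mathsf C$. By Lemma 3(3), it suffices to show that $(A_j,\mathsf C)$ and $(A_j,\mathsf C^\circ)$ are $o(1)$ apart in total variation, outside a set of histories of probability $o(1)$.

*Truncation.* Put $\Delta=\lceil m^{\psi-3\zeta'/4}\rceil$. The block produces more than $\Delta$ infections with probability at most $L\kappa^LZ(k)/\Delta=o(1)$. At a cost of $o(1)$ in total variation, we may modify the block so that only its first $\Delta$ infections can produce results.

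*Size of the backlog.* Suppose that $\psi>\varphi/2$, so that $\lambda<\infty$ and $1-\lambda t_j\ge\psi$. Let $\bar g_i(k)=1-\sum_{d\le k}g_i(d)$. The number $U_i$ of initial cases at $v_i$ whose results have not fallen due by time $k$ has unconditional law $\mathrm{Bin}(\lfloor m/n\rfloor,\bar g_i(k))$.

Since $\zeta'\log m\le k\le t\log m$ and $\lambda_i\le\lambda$, we have uniformly

$$\lfloor m/n\rfloor\,g_i(k+d)\ge m^{1-\lambda t_j-o(1)}\quad(1\le d\le L+1).\tag{21}$$

By Chebyshev's inequality, every $U_i$ is at least half its mean with probability $1-o(1)$. We restrict to such histories.

Given $\mathcal G_j$, these $U_i$ individuals are distributed multinomially among the $L$ days of the block and one remaining cell. By (21), all $L+1$ cell means are at least $m^{1-\lambda t_j-o(1)}$.

*Case 1: the data are calibrated, or $\psi=\varphi/2$.* If $\psi=\varphi/2$, let $\mathsf V$ be the array of false positives in the block. Otherwise, let $\mathsf V$ be the array of reports of initial cases. In either situation all cell means are at least $m^{2\psi-o(1)}$.

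Let $\omega$ collect all other randomness of the block. It includes $A_j$, the other delays, the recording variables, and independent uniform variables driving (1). Then $\mathsf V$ is independent of $\omega$, and $\mathsf C^\circ=\mathsf O+\mathsf V$ with $\mathsf O$ determined by $\omega$.

For an array $c$, let $\mathsf N_\omega(c)$ be the reports of new infections that arise when the strategy is fed the counts $c$. We have $|\mathsf N_\omega(c)|\le\Delta$. Its entries on a given day depend only on earlier entries of $c$. Induction over the days therefore gives

$$\mathbb P(\mathsf C=c\mid\omega)=p\big(c-\mathsf O-\mathsf N_\omega(c)\big),\qquad \mathbb P(\mathsf C^\circ=c\mid\omega)=p(c-\mathsf O),\tag{22}$$

where $p$ is the mass function of $\mathsf V$.

Call a value $v$ of $\mathsf V$ *typical* if every cell, including the remaining cells in the multinomial case, is within relative error $m^{-\psi+\zeta'/4}$ of its mean. By Chebyshev's inequality, $\mathsf V$ is typical with probability $1-o(1)$.

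Let $v$ be typical, and let $x\ge0$ be an integer array with $|x|\le\Delta$. The ratio $p(v-x)/p(v)$ factors over the nodes. At a node with counts $v_1,\dots,v_L,v_\infty$ and means $\bar v_1,\dots,\bar v_L,\bar v_\infty$, the factor is

$$\prod_{d=1}^L\prod_{l=0}^{x_d-1}\frac{v_d-l}{\bar v_d}\ \cdot\prod_{l=1}^{x_1+\dots+x_L}\frac{\bar v_\infty}{v_\infty+l}.$$

The last product is absent in the Poisson case. There are at most $2\Delta$ fractions in total, and each equals $1+O(m^{-\psi+\zeta'/4})$. Thus

$$p(v-x)/p(v)=1+O(m^{-\zeta'/2}),$$

uniformly in $x$. The total variation distance between the two laws in (22) equals

$$\sum_c\big(p(c-\mathsf O)-p(c-\mathsf O-\mathsf N_\omega(c))\big)^+\le\mathbb P(\mathsf V\text{ is atypical})+O(m^{-\zeta'/2})=o(1).$$

This bound is uniform in $\omega$, which settles Case 1.

*Case 2: the data are uncalibrated and $\psi=1-\lambda t_j>\varphi/2$.* Let $p_R(c;w)$ be the $\mathrm{Bin}(R,w)$ mass function, and let $P_R$ be its average over $w\in[1-\nu,1]$. We have the identity

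$$p_{R+1}(c;w)-p_R(c;w)=\frac w{R+1}\,\partial_wp_{R+1}(c;w).$$

Integrating by parts and summing over $c$ gives $\sum_c|P_{R+1}(c)-P_R(c)|\le2/(\nu(R+1))$. Hence $P_R$ and $P_{R+x}$ are within $x/(\nu R)$ in total variation.

By the bound on the cell means, with probability $1-o(1)$ every node has, on every day of the block, $R\ge m^{\psi-o(1)}$ results due from infections up to time $k$. Condition on these numbers, on $A_j$, and on the false positives.

On each day, new infections add some number $x\le\Delta$ of due results, and the recording probability is independent of everything before it. The recorded count thus has conditional law $P_{R+x}$ in $\mathsf C$ and $P_R$ in $\mathsf C^\circ$. Couple these counts day by day and node by node. The coupling fails with probability at most $nL\Delta/(\nu m^{\psi-o(1)})=o(1)$. ∎

**Averaging over hidden blocks.** There are $O(\log m)$ blocks before time $k_t$, and the martingale differences $r_j-\mathbb E[r_j\mid\mathcal G_j]$ are bounded. By Doob's $L^2$ inequality, all their partial sums are at most $(\log m)^{2/3}$ in absolute value with probability $1-o(1)$. By Markov's inequality, the sum of the errors in Lemma 6 is $o(\log m)$ with probability $1-o(1)$. On these events,

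$$\sum_{j=j'}^{j''-1}r_j\le\varepsilon_0(j''-j')+o(\log m)\tag{23}$$

simultaneously for all runs $j',\dots,j''-1$ of hidden blocks before $k_t$.

**The pathwise bound.** Let $T$ be the first time at which $\chi=0$ or $Z\le m^{\alpha(t)-\zeta}$. Apply Lemma 4(4) conditionally on the scenario. The probability of an irregular step before $\min\{T,k_t\}$ is at most $Kk_tm^{-(\alpha(t)-\zeta)}=o(1)$.

Assume that there is no such step, that (23) holds, and that the event in Theorem 1(b) occurs. We derive a contradiction for large $m$.

We have $T\le k_t$ and $Z(T)\le m^{\alpha(t)-\zeta}$. Put $j''=\lfloor T/L\rfloor$ and $z_j=\log Z(jL)/\log m$. By Lemma 4(1),

$$z_{j''}\le\alpha(t)-\zeta+o(1).\tag{24}$$

For $j<j''$ we have $\min_iX_i(jL)\ge Z(jL)/\kappa$. This follows from the initial condition when $j=0$, and from Lemma 4(3) otherwise. Lemmas 3(2) and 4(2), together with the choices of $L$ and $\eta$, give

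$$Z((j+1)L)\ge\big(e^{-Lr_j}/\kappa-L\kappa^L\eta\big)Z(jL)\ge e^{-L(r_j+\zeta')}Z(jL).\tag{25}$$

Let $j'\le j''$ be the smallest index such that all blocks $j',\dots,j''-1$ are hidden. We claim that

$$z_{j'}\ge a(t_{j'})-(1+\varepsilon_1+t)\zeta'-o(1).\tag{26}$$

If all blocks before $j'$ are early, (25) gives $z_{j'}\ge1-(\varepsilon_1+\zeta')t_{j'}-o(1)$. In this case $t_{j'}\le s_0+\zeta'+o(1)$, so $a(t_{j'})\le1-\varepsilon_1t_{j'}+\varepsilon_1\zeta'+o(1)$, and (26) follows.

Otherwise, block $j'-1$ is late and not hidden. Then $z_{j'-1}>a(t_{j'-1})-\zeta'\ge a(t_{j'})-\zeta'$. By (25), $z_{j'}\ge z_{j'-1}-o(1)$, and (26) follows again.

Finally, (23), (25) and (26) give

$$
\begin{aligned}
z_{j''}&\ge a(t_{j'})-\varepsilon_0(t_{j''}-t_{j'})-(1+\varepsilon_1+2t)\zeta'-o(1)\\
&\ge\alpha(t)-(1+\varepsilon_1+2t)\zeta'-o(1),
\end{aligned}
$$

where the last step uses (4) and $\alpha(t_{j''})\ge\alpha(t)$. Since $(1+\varepsilon_1+2t)\zeta'<\zeta$, this contradicts (24).

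The event in Theorem 1(b) therefore has probability $o(1)$ under the random scenario, uniformly over strategies. ∎
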